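# A Short Proof of Sampled-Data Observer Convergence for Linear Kuramoto-Sivashinsky Systems with Non-Local Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the theorem of Karafyllis and Ahmed-Ali on sampled-data observers for Linear Kuramoto-Sivashinsky (LK-S) systems with Neumann-type boundary conditions and a non-local output. If the observer gain stabilizes the low-mode error and the sampling intervals satisfy an explicit bound, the theorem gives exponential Input-to-Output Stability (IOS) estimates, with respect to measurement noise, for the observer error and its second and fourth spatial derivatives. We replace the small-gain analysis of weighted suprema by a cancellation between two integral inequalities, and we obtain well-posedness directly from the error equations. The theorem is recovered in full, under a sampling condition that is never more restrictive than the original one.

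## 1 Introduction

Observers for Partial Differential Equations (PDEs) usually receive their measurements at discrete times, and their design must specify what happens in between. One may hold the last innovation constant, or one may reconstruct the missing output with an inter-sample predictor that is reset at each measurement. The second approach was introduced in [2] for Ordinary Differential Equations (ODEs), carried over to parabolic PDEs in [3], and equipped with a tuning term in [4]. Karafyllis and Ahmed-Ali [1] applied it to LK-S systems with a non-local output. They obtained IOS estimates in three spatial norms and an explicit estimate of the Maximum Allowable Sampling Period (MASP).

The only proof of their theorem known to us is the one in [1], and it has two parts. For well-posedness, a shift of the operator coupling the plant, the observer and the predictor is shown to be maximal monotone, and Hille-Yosida theory is applied. For stability, the predictor error is bounded by a weighted running supremum of the observer error. This bound is substituted into a convolution, and the resulting inequality is solved for the supremum. Small-gain arguments of this kind also underlie [2, 3, 4].

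Here we show that both parts can be simplified. In the proof below, (i) one set of error equations gives both well-posedness and stability, so the coupled operator is never studied; (ii) the feedback between observer and predictor cancels after one integration in time, so no supremum of the state is introduced; and (iii) one application of Parseval's identity gives all three spatial estimates. The tools are cosine series, variation of constants and a change in the order of integration. No result of [1] is used in the proofs. As a by-product, Section 4 gives a second sampling condition, which almost doubles the guaranteed sampling period in the example of [1].

The observer, the splitting into low and high modes, the error variables and the exponential weighting are taken from [1]. Measuring a sampling error in an integral norm is a known idea in networked control, developed by Nešić and Teel [5]; see [6] for a Lyapunov counterpart with improved sampling bounds. Cancelling interconnection terms by adding integral inequalities is the basic principle of dissipativity theory [7]. Our contribution is the short proof that these ideas yield for the observer of [1].

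**Notation**

* $\mathbb R_+=[0,+\infty)$. The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $I$ is the identity matrix or operator.
* $L^2$ stands for $L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The profile $u(t,\cdot)$ is written $u[t]$, and its time derivative is taken in $L^2$.
* $X=\{v\in H^4(0,1): v'(0)=v'''(0)=v'(1)=v'''(1)=0\}$.
* A *sampling schedule* is a sequence $0=t_0<t_1<\cdots$ tending to $+\infty$.
* The noise $\xi$ is evaluated at sampling times, so it is regarded as a bounded function defined at every point of $\mathbb R_+$. We set $\bar\xi(t)=\sup_{0\le s\le t}|\xi(s)|$.

## 2 System Description and Assumptions

The plant and its output are

$$u_t=-u_{xxxx}-qu_{xx}+f,\qquad t>0,\ x\in(0,1),\tag{1}$$

$$u_x(t,0)=u_{xxx}(t,0)=u_x(t,1)=u_{xxx}(t,1)=0,\tag{2}$$

$$y(t)=\langle c,u[t]\rangle+\xi(t),\tag{3}$$

where $q\in\mathbb R$, $c\in L^2$ and $f\in C^1(\mathbb R_+;L^2)$.

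We use the orthonormal basis $\phi_0=1$, $\phi_n(x)=\sqrt2\cos(n\pi x)$, $n\ge1$. For $n\ge0$, put $\mu_n=-n^2\pi^2(n^2\pi^2-q)$ and $c_n=\langle c,\phi_n\rangle$. For $v\in X$, integration by parts gives

$$\langle v^{(2k)},\phi_n\rangle=(-n^2\pi^2)^k\langle v,\phi_n\rangle,\qquad k=1,2.\tag{4}$$

Thus $v\mapsto-v^{(4)}-qv''$ multiplies the $n$-th coefficient by $\mu_n$. Conversely, if $v\in L^2$ and $\sum\mu_n^2\langle v,\phi_n\rangle^2<\infty$, then $v\in X$. Indeed, the cosine series of $v$ then converges in $H^4(0,1)$, of which $X$ is a closed subspace.

For an integer $N\ge1$, let

$$A_N=\operatorname{diag}(\mu_0,\dots,\mu_N),\qquad C_N=[\,c_0\ \cdots\ c_N\,].\tag{5}$$

We make the detectability assumption of [1].

**(A):** *The integer $N\ge1$ and the vector $L=(L_0,\dots,L_N)^{\top}$ are such that $(N+1)^2\pi^2>q$ and the matrix $F=A_N+LC_N$ is Hurwitz.*

Since $\mu_0=0$, this forces $L\ne0$. For $n>N$, both $n^2\pi^2$ and $n^2\pi^2-q$ are positive and increasing in $n$. Hence

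$$\nu:=-\mu_{N+1}>0\qquad\text{and}\qquad\mu_n\le-\nu\quad\text{for all }n>N.\tag{6}$$

## 3 The Sampled-Data Observer

For $v\in L^2$, set

$$Qv=\big(\langle v,\phi_0\rangle,\dots,\langle v,\phi_N\rangle\big)^{\top},\qquad Gv=\sum_{n=0}^N\langle v,\phi_n\rangle\phi_n,$$

so that $\langle Gc,v\rangle=C_NQv$. Fix a tuning parameter $r\in\mathbb R$. Between sampling times, the observer and the predictor of [1] evolve according to

$$\hat u_t=-\hat u_{xxxx}-q\hat u_{xx}+f+\big(\langle Gc,\hat u\rangle-w\big)\sum_{n=0}^NL_n\phi_n,\tag{7}$$

$$\dot w=C_NA_NQ\hat u+\langle Gc,f\rangle+r\big(\langle Gc,\hat u\rangle-w\big),\tag{8}$$

where $\hat u$ also satisfies the boundary conditions (2). At the sampling times, the predictor is reset to

$$w(t_j)=y(t_j)-\langle(I-G)c,\hat u[t_j]\rangle.\tag{9}$$

By a *solution* we mean a triple $(u,\hat u,w)$ satisfying (1)-(3) and (7)-(9), with the following regularity:

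* $u\in C^1(\mathbb R_+;L^2)$, $\hat u\in C^0(\mathbb R_+;L^2)$, and $u[t],\hat u[t]\in X$ for all $t\ge0$;
* $w$ is right-continuous, and $\hat u$ and $w$ are $C^1$ on each interval $(t_j,t_{j+1})$.

We write $H=C_N(A_N+rI)$ and introduce the errors

$$\tilde u=\hat u-u,\qquad z=Q\tilde u,\qquad\varepsilon=w-\langle Gc,u\rangle.\tag{10}$$

**Proposition 1:** *Let $u_0,\hat u_0\in X$, $f\in C^1(\mathbb R_+;L^2)$, a bounded noise $\xi$ and a sampling schedule be given. There is exactly one solution with $u[0]=u_0$ and $\hat u[0]=\hat u_0$. With $\tilde u_0=\hat u_0-u_0$, its errors satisfy*

$$\langle\tilde u[t],\phi_n\rangle=e^{\mu_nt}\langle\tilde u_0,\phi_n\rangle,\qquad n>N,\ t\ge0,\tag{11}$$

$$\dot z=Fz-L\varepsilon,\qquad\dot\varepsilon=Hz-r\varepsilon,\qquad t\in(t_j,t_{j+1}),\tag{12}$$

$$\varepsilon(t_j)=\xi(t_j)-\langle c,(I-G)\tilde u[t_j]\rangle,\qquad j=0,1,\dots\tag{13}$$

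The high modes therefore decay on their own, and they act on the low modes only as additional measurement noise. We can now state the main result.

**Theorem 1:** *Let Assumption (A) hold, and let $R,\omega>0$ satisfy $|e^{Ft}|\le Re^{-\omega t}$ for $t\ge0$. Put $Z=R|L||H|$, and let $T>0$ satisfy*

$$Z\int_0^Te^{-rs}\,ds<\omega.\tag{14}$$

*Then there are constants $\sigma,\gamma>0$ and $M\ge1$ with the following property.*

**(P)** *For all data as in Proposition 1 with $t_{j+1}-t_j\le T$ for every $j$, for all $t\ge0$ and for $k=0,1,2$,*

$$\big\|\partial_x^{2k}\tilde u[t]\big\|\le e^{-\sigma t}\big\|\tilde u_0^{(2k)}\big\|+(N\pi)^{2k}\Big((M-1)e^{-\sigma t}\|\tilde u_0\|+\gamma\,\bar\xi(t)\Big).\tag{15}$$

**Remarks on Theorem 1:**

**(a)** For $k=0$, estimate (15) reads $\|\tilde u[t]\|\le Me^{-\sigma t}\|\tilde u_0\|+\gamma\bar\xi(t)$. The cases $k=0,1,2$ are exactly the three estimates of [1, Theorem 1]. As there, the constants are independent of the sampling schedule, and no lower bound on the sampling intervals is needed.

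**(b)** The sampling condition of [1] is

$$Ze^{\max(0,-r)T}\int_0^Te^{rs}\,ds=Z\int_0^Te^{|r|s}\,ds<\omega.$$

It coincides with (14) for $r\le0$ and implies (14) for $r>0$. The statement in [1] also assumes that $(A_N,C_N)$ is observable, which plays no role once $L$ has been chosen. Hence Theorem 1 contains [1, Theorem 1]. For ODEs, a condition of the form (14) appears in [4, Theorem 2.2].

**(c)** The constants are explicit. Any $\sigma\in(0,\nu)$ with $\sigma+Z\int_0^Te^{(\sigma-r)s}ds\le\omega$ is admissible, together with

$$\gamma=\frac K\sigma,\qquad M=1+R+\frac{K\|c\|e^{\nu T}}{\nu-\sigma},\qquad\text{where }K=R|L|e^{|r|T}.\tag{16}$$

These values were chosen for brevity. We do not claim that they are smaller than those produced by the proof in [1].

## 4 A Particular Case

This section concerns frequent sampling and is not needed for Theorem 1. The proof of Theorem 1 lets each value of $z$ act on the predictor for a full time $T$. In fact it acts only until the next reset, which on average comes after half a sampling interval. Keeping track of this gives a second sufficient condition.

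**Theorem 2:** *Theorem 1 remains true if (14) is replaced by*

$$\kappa:=Z\int_0^T\Big(1-\frac sT\Big)e^{(\omega-r)s}\,ds<\omega.\tag{17}$$

If $\omega T\le1$, then $(1-s/T)e^{\omega s}\le e^{(\omega-1/T)s}\le1$ on $[0,T]$. In this case (14) implies (17).

**Example 1:** Consider the example of [1], where $c(x)=x$, $N=1$, $q=\pi^2+\pi^{-2}$ and $L=(4,\,3\pi^2/\sqrt2)^{\top}$. Here $A_N=\operatorname{diag}(0,1)$ and $C_N=[\,1/2\ \ {-2\sqrt2/\pi^2}\,]$. We keep the values used there:

$$\omega=1,\qquad R^2=25+\frac{128}{\pi^4}+\frac{9\pi^4}{8},\qquad r=-0.2.$$

Then $Z\approx62.15$, and (14) gives the MASP estimate $0.01606$ reported in [1]. On the other hand,

$$\kappa=Z\,\frac{e^{1.2T}-1-1.2T}{1.44\,T}\approx0.975<1\qquad\text{for }T=0.031.$$

By Theorem 2, the same observer has property (P) with $T=0.031$.

## 5 Proofs

**Proof of Proposition 1:** We first solve the plant equation by the classical device of constructing its time derivative (compare [8, Section 4.2]). By (4), the cosine coefficients of $u$ must be the solutions $\theta_n$ of

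$$\dot\theta_n=\mu_n\theta_n+\langle f,\phi_n\rangle,\qquad\theta_n(0)=\langle u_0,\phi_n\rangle.\tag{18}$$

This proves uniqueness of $u$. Since $\mu_n\le q^2/4$, the expression $S(t)v=\sum_ne^{\mu_nt}\langle v,\phi_n\rangle\phi_n$ is continuous in $(t,v)\in\mathbb R_+\times L^2$. Hence

$$g(t)=S(t)\big(f[0]-u_0^{(4)}-qu_0''\big)+\int_0^tS(t-s)f_t[s]\,ds$$

is continuous with values in $L^2$. Differentiating (18) shows that its coefficients are $\dot\theta_n$. Therefore $u[t]=u_0+\int_0^tg(s)\,ds$ is of class $C^1$ and has coefficients $\theta_n$. By (18), the sequence $(\mu_n\theta_n(t))$ is square summable. Thus $u[t]\in X$ and (1) holds.

With $u$ known, we pass to the variables (10), in which $\langle Gc,\hat u\rangle-w=C_Nz-\varepsilon$. Subtracting (1) from (7) and taking coefficients gives (11) and

$$\dot z=A_Nz+L(C_Nz-\varepsilon).$$

By (18), $\frac d{dt}\langle Gc,u\rangle=C_NA_NQu+\langle Gc,f\rangle$. Subtracting this from (8) gives

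$$\dot\varepsilon=C_NA_Nz+r(C_Nz-\varepsilon).$$

These two equations are (12). By (3), the reset (9) is (13). All these steps are reversible, so it remains to solve (11)-(13).

Equation (11) says that $(I-G)\tilde u$ is the solution of (1)-(2) with $f=0$ and initial value $(I-G)\tilde u_0\in X$. It thus has the required regularity, and it fixes the values (13). The linear ODE (12) then determines $(z,\varepsilon)$ uniquely on one sampling interval after another, with $z$ continuous and $z(0)=Q\tilde u_0$. ◁

**Proof of Theorem 1:** By (14) and continuity, we can choose $\sigma\in(0,\nu)$ such that

$$0\le Z\int_0^Te^{(\sigma-r)s}\,ds\le\beta:=\omega-\sigma.\tag{19}$$

For $t\in[t_j,t_{j+1})$, define the piecewise continuous functions

$$a(t)=e^{\sigma t}|z(t)|,\qquad b(t)=R|L|e^{\sigma t}|\varepsilon(t)|,\qquad\rho(t)=R|L|e^{\sigma t-r(t-t_j)}|\varepsilon(t_j)|.$$

Apply variation of constants to the first equation of (12) on $[0,t]$ and to the second on $[t_j,t]$. This gives

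$$a(t)\le V(t):=Re^{-\beta t}|z(0)|+\int_0^te^{-\beta(t-s)}b(s)\,ds,\tag{20}$$

$$b(t)\le\rho(t)+Z\int_{t_j}^te^{(\sigma-r)(t-s)}a(s)\,ds.\tag{21}$$

A given value $a(s)$ appears in (21) only at times $t\in[s,s+T]$. Integrating (21), changing the order of integration and using (19), we therefore get

$$\int_0^tb(s)\,ds\le\int_0^t\rho(s)\,ds+\beta\int_0^ta(s)\,ds.\tag{22}$$

On the other hand, $V$ is continuous and $\dot V=b-\beta V\le b-\beta a$ between sampling times. Hence

$$a(t)+\beta\int_0^ta(s)\,ds\le R|z(0)|+\int_0^tb(s)\,ds.\tag{23}$$

When (22) and (23) are added, the integrals of $a$ and $b$ cancel:

$$e^{\sigma t}|z(t)|\le R|z(0)|+\int_0^t\rho(s)\,ds.\tag{24}$$

It remains to insert the data. By (6), (11) and (13), we have $|\varepsilon(t_j)|\le|\xi(t_j)|+\|c\|e^{-\nu t_j}\|\tilde u_0\|$. The last sampling time not exceeding $s$ lies in $[s-T,s]$, so with $K$ as in (16),

$$\rho(s)\le Ke^{\sigma s}\Big(\bar\xi(t)+\|c\|e^{\nu(T-s)}\|\tilde u_0\|\Big),\qquad0\le s\le t.$$

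Since $0<\sigma<\nu$ and $|z(0)|\le\|\tilde u_0\|$, estimate (24) yields, with the constants (16),

$$|z(t)|\le(M-1)e^{-\sigma t}\|\tilde u_0\|+\gamma\,\bar\xi(t).\tag{25}$$

Finally, split $\tilde u[t]$ into its modes $n\le N$ and $n>N$. Parseval's identity, together with (4), (6) and (11), gives

$$\big\|\partial_x^{2k}\tilde u[t]\big\|\le(N\pi)^{2k}|z(t)|+e^{-\nu t}\big\|\tilde u_0^{(2k)}\big\|,\qquad k=0,1,2.$$

Estimate (15) follows from this, (25) and $\sigma<\nu$. ◁

**Proof of Theorem 2:** Choose $\sigma\in(0,\nu)$ with $\beta:=\omega-\sigma\ge\kappa$. Inequalities (20) and (21) still hold, because they do not depend on (19). Insert (21) into (20) and change the order of integration. For $\alpha(t)=e^{\beta t}a(t)$, this gives

$$\alpha(t)\le R|z(0)|+\int_0^t\big(e^{\beta s}\rho(s)+p(s)\alpha(s)\big)\,ds,$$

where $p(s)=Z\int_0^{t_{j+1}-s}e^{(\omega-r)\tau}d\tau\ge0$ for $s\in[t_j,t_{j+1})$. By Gronwall's lemma,

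$$\alpha(t)\le R|z(0)|\exp\Big(\int_0^tp\Big)+\int_0^t\exp\Big(\int_s^tp\Big)e^{\beta s}\rho(s)\,ds.\tag{26}$$

The mean of $p$ over a sampling interval of length $h\le T$ is

$$Z\int_0^h\Big(1-\frac\tau h\Big)e^{(\omega-r)\tau}\,d\tau\le\kappa\le\beta.$$

Every interval $[s,t]$ is covered by consecutive sampling intervals of total length at most $t-s+2T$. Hence $\int_s^tp\le\beta(t-s+2T)$, and (26) gives (24) with its right-hand side multiplied by $e^{2\beta T}$. The argument following (24) now proves (P), with $M-1$ and $\gamma$ multiplied by the same factor. ◁

## 6 Conclusion and Perspective

We have proved the observer theorem of [1], including existence and uniqueness of solutions, by elementary means. The stability mechanism is the pair (22)-(23): the error that the predictor accumulates from the low modes never exceeds what the observer has already dissipated.

The derivation of (24) uses only the equations (12), the bound on $e^{Ft}$ and the bound on the sampling intervals. It may therefore also be useful for other observers with inter-sample predictors, such as the semilinear designs of [3].
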